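\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath}
\newcommand{\R}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\II}{{\rm II}}
\newcommand{\bias}{{\rm bias}}
\newcommand{\mise}{{\rm mise}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newenvironment{proof}[1]{\par\noindent{\bf Proof of {#1}:}}{\hfill$\square$\par\bigskip}

\begin{document}

\begin{center}
{\Large\bf Bias gaps and exact unbiasedness for adaptive
kernel estimators of spatial intensity functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\footnotesize
\noindent{\bf Abstract}\\
We ask how small the bias of Abramson's square root estimator of an intensity
function $\lambda$ on a window in $\R^d$ can be. Without assuming any
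smoothness, we show that a bias of order $o(h^{4d+2})$ is exactly zero for all
small bandwidths $h$, whereas non-zero biases of order $h^{2d-8}$ occur for
every $d\geq6$. In the plane the threshold is $o(h^6)$. For $n$ superposed
patterns with a smooth planar intensity, the optimal mean integrated squared
error therefore has one of only three orders: $n^{-4/5}$, $n^{-6/7}$ or
$n^{-1}$. For $d\leq3$ we list all intensity functions that are estimated
without bias.\\[0.1in]
{\em Keywords \& Phrases:} Adaptive kernel estimator; Bias; Infill asymptotics;
Intensity function; Mean value property; Polyharmonic function.
}
\end{quote}

\section{Introduction}

Kernel estimators of an intensity function are commonly allowed to smooth less
where points are abundant. The standard rule is the square root law of
Abramson \cite{Abra}. Let $\Phi_1,\Phi_2,\dots$ be independent copies of a point
process with intensity function $\lambda$, observed in a window $W\subset\R^d$.
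Given a kernel $\kappa$ and a bandwidth $h>0$, the rule leads to
\begin{equation}\label{e:est}
\tilde\lambda(x;h)=\frac1n\sum_{i=1}^n\ \sum_{y\in\Phi_i\cap W}
\frac{\lambda(y)^{d/2}}{h^d}\,
\kappa\Big(\frac{x-y}{h}\sqrt{\lambda(y)}\Big),\qquad x\in W.
\end{equation}
Van Lieshout \cite{Lies19,Lies21} proved that for smooth $\lambda$ the bias is
$O(h^4)$ and obtained an optimal bandwidth of order $n^{-1/(d+8)}$. The
coefficient of $h^4$ appears in the denominator of that bandwidth, so the
formula says nothing when the coefficient vanishes throughout $W$.

This paper investigates what happens then. For the estimator with a constant
bandwidth the answer is classical. Its leading bias term is a multiple of
$\Delta\lambda$. If that term vanishes, $\lambda$ is harmonic and the mean value
property removes the bias altogether. The mean of (\ref{e:est}), however, is not
linear in $\lambda$. Which orders can its bias have, and which intensity
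functions take the place of the harmonic ones?

For probability densities, expansions of the bias to any order are due to Hall
\cite{Hall}, McKay \cite{McKay} and Jones, McKay and Hu \cite{JMH}; see
\cite[Proposition~1]{GS} for the multivariate statement. They turn unbiasedness
into an infinite system of non-linear differential equations, which does not
seem to have been studied. Further bias reduction has instead been sought by
changing the estimator \cite{JMH,SS}. The nearest result on a system of this
kind comes from work on the Jacobian conjecture. Zhao \cite[Theorem~4.3]{Zhao}
showed that the equations $\Delta^k(u^k)=0$, $k\geq1$, follow from the first $d$
of them and say that the Hessian of $u$ is nilpotent. Their real solutions are
therefore affine. Our system is the weaker one $\Delta^{k+1}(u^k)=0$, with
$u=1/\lambda$, and it has non-polynomial real solutions.

Section~\ref{S:infill} deals with the possible orders of the bias and the
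resulting optimal bandwidths. Section~\ref{S:free} describes the intensity
functions for which there is no bias. The proofs are collected in
Section~\ref{S:proofs}.

\section{Infill asymptotics and the order of the bias}\label{S:infill}

The following assumptions hold throughout. The window $W$ is non-empty, bounded,
open and connected. The intensity function is a Borel function with
$0<\underline\lambda\leq\lambda\leq\bar\lambda<\infty$ on $W$, and we use its
continuous version if there is one. The pair correlation function $g$ exists and
is bounded. The kernel is a bounded, radially symmetric probability density that
vanishes outside the closed unit ball; all Beta kernels qualify.

We write $u=1/\lambda$ and $\bias_h(x)=\EE\tilde\lambda(x;h)-\lambda(x)$, which
does not depend on $n$. An {\em interior ball} is an open ball whose closure
lies in $W$. Put
\[
M_k=\frac1{(2k)!}\int_{\R^d} z_1^{2k}\kappa(z)\,dz>0 .
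\]
Our starting point is the known expansion of the bias, in the three forms that
we need.

\begin{lem}\label{L:exp}
Let $K\geq2$ and $h\to0$.
\begin{enumerate}
\item For every $\varphi\in C_c^\infty(W)$,
\[
\int_W\varphi\,\bias_h=\sum_{k=2}^K M_kh^{2k}\int_W u^{k-1}\Delta^k\varphi
+O(h^{2K+2}).
\]
\item If $\lambda\in C^{2K+1}(W)$, then uniformly on each interior ball
\[
\bias_h=\sum_{k=2}^K M_kh^{2k}\Delta^k(u^{k-1})+o(h^{2K}).
\]
\item If $\lambda$ is real analytic, then on each interior ball the
corresponding infinite series converges to $\bias_h$ for all small $h$.
\end{enumerate}
\end{lem}

In \cite{Lies19} the weights are divided by $\sqrt{\lambda(x)}$, which amounts
to replacing $h$ by $h\sqrt{\lambda(x)}$. The coefficient of $h^4$ found there
is thus $M_2\lambda^2\Delta^2(1/\lambda)$.

Lemma~\ref{L:exp} suggests defining the {\em index} of a locally bounded real
Borel function $u$ by
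\[
m(u)=\inf\{k\geq2:\Delta^k(u^{k-1})\neq0\}\in\{2,3,\dots,\infty\},
\]
with derivatives taken in the sense of distributions. If $m(u)\geq3$, then $u$
is biharmonic and hence real analytic. We call $\lambda$ {\em bias-free} if on
each interior ball $\bias_h\equiv0$ for all sufficiently small $h$.

The first main result says that the bias cannot be very small without being
zero.

\begin{thm}\label{T:gap}
Either $m(u)\leq2d+1$ or $m(u)=\infty$. Moreover, the following are equivalent.
\begin{enumerate}
\item $\int_D|\bias_h|=o(h^{4d+2})$ as $h\to0$, for every interior ball $D$.
\item $\Delta^{k+1}(\lambda^{-k})=0$ on $W$ for $k=1,\dots,2d$.
\item $\lambda$ is bias-free.
\end{enumerate}
\end{thm}

In particular, being bias-free does not depend on the kernel. The next theorem
gives the exact threshold on the line and in the plane, and shows that in
general it must grow linearly with $d$.

\begin{thm}\label{T:values}
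If $d\leq2$, then $m(u)\in\{2,3,\infty\}$. In any dimension and on any window,
each of the values $2,3,\dots,\max(3,d-4)$ and $\infty$ is attained by some
intensity function.
\end{thm}

The index determines the rate of convergence. For an interior ball $D$, let
$\mise_n(h)=\int_D\EE\{\tilde\lambda(x;h)-\lambda(x)\}^2dx$.

\begin{cor}\label{C:rates}
Let $m=m(u)$ and $h_n\to0$.
\begin{enumerate}
\item If $\Delta^2u\neq0$ on $D$, so that $m=2$, then
$\liminf_n n^{8/(d+8)}\mise_n(h_n)>0$.
\item If $3\leq m<\infty$, or if case 1 holds with $\lambda\in C^5(W)$, then
$\mise_n(h_n)\sim I_1h_n^{4m}+I_2/(nh_n^d)$, where
\[
I_1=M_m^2\int_D\{\Delta^m(\lambda^{1-m})\}^2>0,\qquad
I_2=\int_{\R^d}\kappa^2\int_D\lambda^{1+d/2}.
\]
The asymptotic error is smallest at
\[
h_n^*=\Big(\frac{d\,I_2}{4m\,I_1\,n}\Big)^{1/(d+4m)},
\]
and is then of order $n^{-4m/(d+4m)}$.
\item If $m=\infty$, then for each sufficiently small fixed $h$ the product
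$n\,\mise_n(h)$ is a positive constant.
\end{enumerate}
\end{cor}

For smooth planar intensity functions the optimal rate is therefore $n^{-4/5}$,
$n^{-6/7}$ or $n^{-1}$, and all three occur. In no dimension can an intensity
function, however rough, improve on $n^{-8/(d+8)}$ unless its reciprocal is
biharmonic on $D$. We have not determined the largest finite index for $d\geq3$;
for $d=3$ it lies between $3$ and $7$. As in \cite{Lies19}, all statements
concern the true weights in (\ref{e:est}) and do not include the error of a
pilot estimator.

\section{Bias-free intensity functions}\label{S:free}

If $1/\lambda$ is a polynomial of degree at most two, a count of degrees shows
that $\lambda$ is bias-free. On the line there are no other examples, but in
the plane and in space there are. Let $\cP$ be the linear space of functions
\begin{equation}\label{e:P}
f(x)=\tfrac12\alpha\|x\|^2+b\cdot x+c,\qquad \alpha,c\in\R,\ b\in\R^d.
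\end{equation}

\begin{thm}\label{T:list}
Let $d\leq3$. Then $\lambda$ is bias-free if and only if either $1/\lambda$ is a
polynomial of degree at most two or, in suitable Cartesian coordinates,
$1/\lambda=f+v$ with $f\in\cP$ and $v$ one of the functions
\begin{align}
v(x)&=\beta\,\frac{x_1^2-x_2^2}{x_1^2+x_2^2}, && d=2,\label{e:v1}\\
v(x)&=\beta\,\frac{x_1^2-x_2^2}{x_1^2+x_2^2}+\gamma x_3^2, && d=3,\label{e:v2}\\
v(x)&=\beta\,\frac{x_1^2-x_2^2}{\|x\|-x_3}+\gamma\|x\|, && d=3.\label{e:v3}
\end{align}
Here $\beta,\gamma\in\R$, and $W$ contains no singular point of $v$.
\end{thm}

For instance, on a window that avoids the origin, $\lambda(x)=(1+\|x\|)^{-2}$ is
bias-free in three dimensions, although its bias in the plane has the usual
order $h^4$.

The non-polynomial solutions are singular at a point, on a line or on a
half-line outside the window. In fact, in any dimension, the possibilities are
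much reduced if $\lambda$ is positive on the whole space and the window is
arbitrary.

\begin{prop}\label{P:global}
Let $\lambda$ and $1/\lambda$ be locally bounded on $\R^d$. If
$\int_D|\bias_h|=o(h^4)$ for every window and every interior ball $D$, then
$1/\lambda$ is a polynomial of degree at most two.
\end{prop}

We do not have a complete list for $d\geq4$. The following examples indicate
what it would have to contain.

\begin{prop}\label{P:high}
The following functions have infinite index.
\begin{enumerate}
\item Any polynomial of degree at most two in
$(x_1^2+x_2^2+x_3^2)^{1/2},x_4,\dots,x_d$, on the set where
$(x_1,x_2,x_3)\neq0$.
\item Any real linear combination of the ordered eigenvalues, on the set of
Hermitian $N\times N$ matrices $X$ with simple spectrum. Here $d=N^2$ and
$\|X\|^2=\tr X^2$.
\end{enumerate}
After adding a large constant, each is the reciprocal of a bias-free intensity
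function on any window whose closure lies in the stated set.
\end{prop}

\section{Proofs and technicalities}\label{S:proofs}

\subsection{Auxiliary lemmas for the index}

In this subsection $u$ is a real analytic function of arbitrary sign. At a point
$y$, let $e_1,\dots,e_d$ be an orthonormal eigenbasis of the Hessian $H$ of $u$,
with eigenvalues $\mu_i$. Let $T_{ijk}$ and $F_{ijkl}$ be the components in this
basis of the third and fourth derivatives $T$ and $F$ of $u$. With
$r_i=1/(z-\mu_i)$, define
\begin{equation}\label{e:G}
G(y,z)=\frac12\sum_{i,j}r_ir_jF_{iijj}
+\frac12\sum_kr_k\Big(\sum_ir_iT_{iik}\Big)^2
+\frac13\sum_{i,j,k}r_ir_jr_kT_{ijk}^2 .
\end{equation}
This is a contraction of $T$ and $F$ with $(z-H)^{-1}$, so it does not depend on
the choice of basis. Up to a constant factor, it is the first correction term in
Laplace's method; see \cite{KO} for a general study of integrals without such
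corrections. The next lemma identifies the index with the order to which $G$
vanishes at infinity. Its proof adapts the use of the heat and Hamilton--Jacobi
equations in \cite[Section~3]{Zhao} by adding an amplitude.

\begin{lem}\label{L:G}
For $K\geq1$, $m(u)>K$ if and only if $G(y,z)=O(z^{-K-1})$ as $z\to\infty$ for
every $y$. In particular, $m(u+f)=m(u)$ for $f\in\cP$, and a sum of functions of
infinite index in separate groups of coordinates has infinite index.
\end{lem}

\begin{proof}{Lemma~\ref{L:G}}
The claim is local. For small $t$, the equation $x=y-t\nabla u(y)$ defines $y$
as an analytic function of $(x,t)$. Put
\[
S(x,t)=u(y)-\tfrac t2\|\nabla u(y)\|^2,\qquad A(x,t)=\det(I-tH(y))^{-1/2}.
\]
Then $\nabla S=\nabla u(y)$ and $\Delta S=\tr\{H(I-tH)^{-1}\}$, where spatial
derivatives of $S$ and $A$ are with respect to $x$. It follows that
\[
\partial_tS=\tfrac12\|\nabla S\|^2,\qquad
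\partial_tA=\nabla S\cdot\nabla A+\tfrac12A\Delta S .
\]
Consider the formal power series in $s$ and $\tau$
\[
U=\sum_{j,k\geq0}\frac{\tau^js^k}{2^jj!\,k!}\Delta^j(u^k),\qquad
V=A(x,s\tau)\,e^{sS(x,s\tau)} .
\]
They agree at $\tau=0$, and $(\partial_\tau-\frac12\Delta)U=0$. The equations
for $S$ and $A$ give
\[
(\partial_\tau-\tfrac12\Delta)(U-V)=\tfrac12e^{sS(x,s\tau)}\Delta A(x,s\tau).
\]
Suppose that $\Delta A=t^Ka(x)+O(t^{K+1})$. The coefficient of $s^K$ on the
right is then $\tau^Ka/2$, so that of $s^K\tau^{K+1}$ in $U-V$ is $a/(2K+2)$.
Since $V$ contains no monomial $s^k\tau^j$ with $j>k$, we obtain
\[
a=\frac{\Delta^{K+1}(u^K)}{2^K(K!)^2}.
\]
As $\Delta A=0$ at $t=0$, induction shows that $m(u)>K$ if and only if $t^K$
divides $\Delta A$. This divisibility may equally be tested in the variables
$(y,t)$.

Let $P=(I-tH)^{-1}$, with eigenvalues $p_i$. We have $\nabla_x=P\nabla_y$, and
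for derivatives with respect to $y$,
$\partial_kP=tP(\partial_kH)P$ and
$\partial_k\log A=\frac t2\tr(P\,\partial_kH)$. Therefore
\begin{align*}
\|\nabla_x\log A\|^2&=\frac{t^2}4\sum_kp_k^2\Big(\sum_ip_iT_{iik}\Big)^2,\\
\Delta_x\log A&=\frac t2\sum_{i,j}p_ip_j^2F_{iijj}
+\frac{t^2}2\sum_{i,j,k}p_ip_j^2p_k\big(T_{iik}T_{jjk}+T_{ijk}^2\big).
\end{align*}
Add these, put $t=1/z$, so that $p_i=zr_i$, and use $\partial_zr_i=-r_i^2$. The
result is
\[
\Delta A/A=-\tfrac12z^2\,\partial_zG(y,z).
\]
Since $G$ vanishes at infinity, the first claim follows. Adding the function
(\ref{e:P}) to $u$ replaces $z$ by $z-\alpha$ in $G$, and $G$ is additive over
separate groups of coordinates. This gives the other two claims.
\end{proof}

\begin{lem}\label{L:plane}
Let $d=2$ and $\Delta^2u=\Delta^3(u^2)=0$ on a disc. Then $u$ is a polynomial of
degree at most two or, in a complex coordinate $z$,
\begin{equation}\label{e:plane}
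u=\re\Big(\beta\,\frac{\bar z-\bar z_0}{z-z_0}\Big)+f
\end{equation}
for some $\beta,z_0\in{\mathbb C}$ and $f\in\cP$. All these functions have
infinite index.
\end{lem}

\begin{proof}{Lemma~\ref{L:plane}}
By Goursat's representation of biharmonic functions, $u=w+\bar w$, where
$w=\bar zp(z)+q(z)$ with $p$ and $q$ holomorphic. The operator
$\partial_z^3\partial_{\bar z}^3$ annihilates $w^2$ and $\bar w^2$. Applying it
to $w\bar w$ yields
\begin{equation}\label{e:herm}
|(zp)'''|^2+|q'''|^2+2\re\big(p'''\,\overline{(zq)'''}\big)=0.
\end{equation}
With $\phi=(p'''-(zq)''')/\sqrt2$, this reads
\[
|(zp)'''|^2+|q'''|^2+\tfrac12|p'''+(zq)'''|^2=|\phi|^2 .
\]
Note that $(zp)'''=zp'''+3p''$, and likewise for $q$. If $\phi\equiv0$, then
$p''=q''=0$ and $u\in\cP$.

Otherwise divide by $|\phi|^2$ and apply the Laplacian. Holomorphic functions
whose squared moduli have a constant sum are constant, so there are constants
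$a,b,c,e$ with
\[
(zp)'''=a\phi,\quad p'''=b\phi,\quad (zq)'''=c\phi,\quad q'''=e\phi .
\]
By (\ref{e:herm}), $|a|^2+|e|^2+2\re(b\bar c)=0$. Also $3p''=(a-bz)\phi$ and
$3q''=(c-ez)\phi$, and differentiating these gives
\[
(a-bz)\phi'=4b\phi,\qquad (c-ez)\phi'=4e\phi .
\]
If $b=0$, then $a=e=0$, so $p''=q'''=0$ and $u$ has degree at most two. If
$b\neq0$, put $z_0=a/b$. The first equation makes $\phi$ a multiple of
$(z-z_0)^{-4}$, and the second gives $c=ez_0$. The constraint on the constants
becomes $|b\bar z_0+e|^2=0$. Hence
\[
\partial_z^2u=\bar zp''+q''=\beta\,\frac{\bar z-\bar z_0}{(z-z_0)^3}
\]
for some $\beta$. A real function annihilated by $\partial_z^2$ lies in $\cP$,
so (\ref{e:plane}) holds.

Finally, the $k$th power of $\re(\beta\bar z/z)$ is a linear combination of the
functions $(\bar z/z)^j$ with $|j|\leq k$. Each is annihilated by
$\partial_z^{k+1}$ or by $\partial_{\bar z}^{k+1}$. By Lemma~\ref{L:G}, adding
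$f$ does not change the index.
\end{proof}

The next identity is a form of the conformal covariance of powers of the
Laplacian (cf.\ \cite{Grah}). We include a short proof.

\begin{lem}\label{L:cone}
In $\R^3$, let $p=\|x\|-x_3$ and $\zeta=(x_1+ix_2)/p$. Where $p>0$, every smooth
function $w$ on a planar domain satisfies
\[
\Delta^{k+1}\{p^kw(\zeta)\}=p^{-k-2}(\Delta^{k+1}w)(\zeta),\qquad k\geq1.
\]
In particular, $p\,w(\zeta)$ and $w$ have the same index.
\end{lem}

\begin{proof}{Lemma~\ref{L:cone}}
The function $\zeta$ is the stereographic projection of $x/\|x\|$. Hence the
powers of $\bar\zeta$ are harmonic, and the gradients of $\re\zeta$ and
$\im\zeta$ are orthogonal and of length $1/p$. By homogeneity the left-hand side
equals $p^{-k-2}({\cal D}w)(\zeta)$ for a differential operator $\cal D$ in the
plane, whose principal part is $\Delta^{k+1}$.

Thus ${\cal D}-\Delta^{k+1}$ has order at most $2k+1$, and it suffices to show
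that $\cal D$ annihilates $\zeta^j\bar\zeta^l$ whenever $j+l\leq2k+1$. By
conjugation we may take $j\leq k$. Since
\[
p\zeta=x_1+ix_2,\qquad p=\bar\zeta\,(x_1+ix_2)-2x_3,
\]
the function $p^k\zeta^j\bar\zeta^l$ is a sum of products of a polynomial of
degree $k$ and a harmonic function. Each application of $\Delta$ to such a sum
lowers the degree of the polynomials, so $\Delta^{k+1}$ annihilates it.
\end{proof}

\subsection{Proofs of the results on the order of the bias}

\begin{proof}{Lemma~\ref{L:exp}}
We follow McKay's argument as presented in \cite{GS}. By Campbell's formula,
\[
\EE\tilde\lambda(x;h)=h^{-d}\int_W\lambda(y)^{1+d/2}
\kappa\big((x-y)\sqrt{\lambda(y)}/h\big)\,dy .
\]
Fubini's theorem and a change of variables in $x$ give
\[
\int_W\varphi\,\bias_h=\int_W\lambda(y)\int_{\R^d}
\big\{\varphi(y+h\sqrt{u(y)}\,z)-\varphi(y)\big\}\kappa(z)\,dz\,dy .
\]
By Taylor's theorem and radial symmetry, the inner integral is
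$\sum_{k=1}^KM_kh^{2k}u^k\Delta^k\varphi+O(h^{2K+2})$, uniformly in $y$. The term
$k=1$ contributes a multiple of $\int\Delta\varphi=0$. This proves 1.

Now let $\lambda\in C^{2K+1}(W)$ and put $w=(x-y)\sqrt{\lambda(y)}$. The map
$(x,y)\mapsto(x,w)$ is a $C^{2K+1}$ diffeomorphism near each point of the
diagonal. Only points $y$ with $\|x-y\|\leq h\underline\lambda^{-1/2}$
contribute to the mean. Hence, locally in $x$ and for small $h$,
\[
\EE\tilde\lambda(x;h)=\int_{\R^d} J(x,hz)\kappa(z)\,dz,\qquad
J(x,w)=\lambda(y)^{1+d/2}\,|\det(\partial y/\partial w)| .
\]
The function $J$ is of class $C^{2K}$, so the mean has a locally uniform
expansion in $h$ with continuous coefficients. Part 1 identifies them, which
proves 2. If $\lambda$ is analytic, so is $J$, and 3 follows.
\end{proof}

\begin{proof}{Theorem~\ref{T:gap}}
Suppose that $m(u)>2d+1$. Then $u$ is analytic, and $G(y,z)=O(z^{-2d-2})$ by
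Lemma~\ref{L:G}. Fix $y$. The poles of $G(y,\cdot)$ lie at eigenvalues $\mu$ of
$H(y)$ and have order at most three. The coefficient of $(z-\mu)^{-3}$ is
\begin{equation}\label{e:cmu}
c_\mu=\frac12\sum_k\Big(\sum_iT_{iik}\Big)^2+\frac13\sum_{i,j,k}T_{ijk}^2\geq0,
\end{equation}
where all indices are restricted to the eigenspace of $\mu$.

Let $\chi(z)=\prod_\mu(z-\mu)$, the product being over the distinct eigenvalues.
The rational function $\chi^2G$ has at most simple poles, with residues
$c_\mu\chi'(\mu)^2\geq0$. It is $O(z^{-2})$ at infinity, so these residues add
up to zero. Each of them must therefore vanish. Thus $\chi^2G$ is a polynomial
that vanishes at infinity, and $G(y,\cdot)\equiv0$. By Lemma~\ref{L:G},
$m(u)=\infty$.

Statement 1 implies 2 by the first part of Lemma~\ref{L:exp}. Statement 2 says
that $m(u)>2d+1$. Then $\lambda$ is analytic and $m(u)=\infty$, so 3 follows
from the last part of Lemma~\ref{L:exp}. Clearly 3 implies 1.
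\end{proof}

\begin{proof}{Theorem~\ref{T:values}}
Let $m(u)>3$. If $d=1$, then $u$ is a polynomial whose square has degree at most
five. So $u$ has degree at most two and $m(u)=\infty$. If $d=2$, apply
Lemma~\ref{L:plane}.

In the examples that follow, a constant can be added to make $u$ positive on the
closure of $W$; by Lemma~\ref{L:G} the index is unaffected. The functions
$x_1^4$, $x_1^3$ and $x_1^2$ have indices $2$, $3$ and $\infty$. For
$0\leq l\leq d-6$, let $s_0$ and $s_{l+1}$ be the norms of two disjoint triples
of coordinates, and let $s_1,\dots,s_l$ be $l$ further coordinates. Choose the
origin so that $s_0s_{l+1}>0$ on the closure of $W$, and put
\[
u=s_0s_1+s_1s_2+\dots+s_ls_{l+1}.
\]
The radial Laplacian in $\R^3$ is $f\mapsto s^{-1}(sf)''$. Writing $\Delta_s$
for the Laplacian in $(s_0,\dots,s_{l+1})$, we get
\[
\Delta^{k+1}(u^k)=(s_0s_{l+1})^{-1}\Delta_s^{k+1}(s_0s_{l+1}u^k).
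\]
The polynomial $s_0s_{l+1}u^k$ is a positive linear combination of the monomials
\[
s_0s_{l+1}\prod_{i=0}^l(s_is_{i+1})^{k_i},\qquad k_0+\dots+k_l=k,
\]
of degree $2k+2$. Applied to such a monomial, $\Delta_s^{k+1}$ gives a positive
constant if all exponents are even, and zero otherwise. The exponents are all
even exactly when every $k_i$ is odd, which is first possible for $k=l+1$. Hence
$m(u)=l+2$.
\end{proof}

\begin{proof}{Corollary~\ref{C:rates}}
By the definition of the pair correlation function,
\[
n\,{\rm Var}\,\tilde\lambda(x;h)=h^{-2d}\int_W\lambda(y)^{d+1}
\kappa\big((x-y)\sqrt{\lambda(y)}/h\big)^2dy+R(x,h),
\]
where $|R(x,h)|\leq\sup|g-1|\,\{\EE\tilde\lambda(x;h)\}^2$ is bounded uniformly
in $x$ and $h$. The integral of the first term over $D$ is
\[
h^{-d}\int_W\lambda(y)^{1+d/2}\int_{\R^d}\kappa(z)^2\,
1\{y+h\sqrt{u(y)}\,z\in D\}\,dz\,dy\sim I_2h^{-d}
\]
by dominated convergence.

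In case 1, choose $\varphi\in C_c^\infty(D)$ with $\int u\Delta^2\varphi\neq0$.
Lemma~\ref{L:exp} and the Cauchy--Schwarz inequality give
$\int_D\bias_h^2\geq ch^8$ for some $c>0$ and all small $h$. It remains to note
that $h^8+1/(nh^d)\geq n^{-8/(d+8)}$.

In case 2, Lemma~\ref{L:exp} gives $\int_D\bias_h^2=(I_1+o(1))h^{4m}$. For
$m\geq3$ the function $\Delta^m(u^{m-1})$ is analytic and not identically zero
on the connected set $W$, so $I_1>0$. For $m=2$ this holds by assumption.
Minimising over $h$ yields $h_n^*$.

In case 3 the bias vanishes and only the variance remains.
\end{proof}

\subsection{Proofs of the results on bias-free intensity functions}

Let $d=3$ and $m(u)=\infty$, so that $G\equiv0$. We work on a ball on which the
eigenvalues $\mu_i$ have constant multiplicities and the $\mu_i$ and $e_i$ are
analytic. To {\em shrink} means to pass to a smaller ball, not necessarily with
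the same centre. Write $e_if$ for the derivative of $f$ along $e_i$.
Differentiating $He_i=\mu_ie_i$ gives
\begin{equation}\label{e:frame}
T_{ijk}=\delta_{ij}\,e_k\mu_i+(\mu_i-\mu_j)\,(\nabla_{e_k}e_i)\cdot e_j .
\end{equation}
Because the coefficients (\ref{e:cmu}) vanish,
\begin{equation}\label{e:dupin}
e_i\mu_i=T_{iii}=0,\qquad i=1,2,3.
\end{equation}
This is the analogue for Hessians of the Dupin condition on principal
curvatures, which also arises in Friedlander's study of progressive waves
\cite{Frie}.

Suppose that $\mu_1$ is simple. For $j=2,3$, put
\[
\rho_j=\frac1{\mu_1-\mu_j},\qquad \eta_j=\rho_jT_{11j},\qquad
\psi=|\rho_2\rho_3|^{1/2}.
\]
By (\ref{e:frame}), the integral curves of $e_1$ have curvature vector
$\eta=\eta_2e_2+\eta_3e_3$. Dots denote derivatives with respect to arc length
along these curves.

\begin{lem}\label{L:ode}
If $\mu_1$ is simple, then $\ddot\psi+\frac14\|\eta\|^2\psi=0$.
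\end{lem}

\begin{proof}{Lemma~\ref{L:ode}}
We compute the residue of $G$ at $\mu_1$. Let $j,k$ run over $\{2,3\}$, and for
real $z$ near $\mu_1$ put
\begin{gather*}
L(z)=\sum_j\log|z-\mu_j|,\qquad \sigma(z)=\sum_jr_jT_{11j}^2,\\
\Theta(z)=\sum_jr_jF_{11jj}+\sum_{j,k}r_jT_{jjk}\eta_k
+\sum_{j,k}r_jr_kT_{1jk}^2 .
\end{gather*}
Then $\dot L=-\sum_jr_jT_{1jj}$ and $\sigma'(\mu_1)=-\|\eta\|^2$. As $\mu_1$ is
constant along the curve, $\ddot L$ is the second derivative of
$\log|\det(z-H)|$. Using $\dot H=T(e_1,\cdot,\cdot)$ and
$\ddot H=F(e_1,e_1,\cdot,\cdot)+T(\eta,\cdot,\cdot)$, we find
\[
-\ddot L(z)=r_1\{F_{1111}+\sigma(\mu_1)+2\sigma(z)\}+\Theta(z).
\]
The left-hand side is regular at $z=\mu_1$. Hence
\[
F_{1111}=-3\sigma(\mu_1),\qquad \Theta(\mu_1)=2\|\eta\|^2-\ddot L(\mu_1).
\]
Collecting the terms of (\ref{e:G}) that contain $r_1$ shows that, as
$z\to\mu_1$,
\[
G=\tfrac12r_1^2\{F_{1111}+3\sigma(z)\}
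+r_1\{\Theta(\mu_1)+\tfrac12\dot L(\mu_1)^2\}+O(1).
\]
The residue is therefore
$-\ddot L(\mu_1)+\frac12\dot L(\mu_1)^2+\frac12\|\eta\|^2$. Since
$\psi=\exp\{-L(\mu_1)/2\}$, it equals $2\ddot\psi/\psi+\frac12\|\eta\|^2$, and
it vanishes because $G\equiv0$.
\end{proof}

The next lemma uses only (\ref{e:dupin}). It is a counterpart of facts about
Dupin hypersurfaces in $\R^4$, which Pinkall \cite{Pink} classified. Its proof
uses the focal surfaces of Lie sphere geometry \cite{Cecil}.

\begin{lem}\label{L:focal}
Let $\mu_1$ be simple. After shrinking, each integral curve of $e_1$ is a
circular arc or a line segment, and on it $\rho_2$ and $\rho_3$ are restrictions
of functions in $\cP$. If $\mu_1$ is constant, then the curves are segments,
these functions are affine, and $T_{123}=0$.
\end{lem}

\begin{proof}{Lemma~\ref{L:focal}}
{\em The focal surface.} Give $\cP$ the Lorentzian inner product defined, in the
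notation (\ref{e:P}), by $\langle f,f\rangle=\|b\|^2-2\alpha c$. For a point $y$
and a vector $v$, define $\nu_y,\ell_v\in\cP$ by
\[
\nu_y(x)=-\tfrac12\|x-y\|^2,\qquad \ell_v(x)=v\cdot(x-y).
\]
Then $\langle f,\nu_y\rangle=f(y)$ and $\langle\ell_v,\ell_w\rangle=v\cdot w$.
In particular $\nu_y$ is null and orthogonal to every $\ell_v$.

Consider the map $\xi(y)=u(y)+\ell_{\nabla u(y)}-\mu_1(y)\nu_y$ into $\cP$. Its
derivative in direction $v$ is $\ell_{(H-\mu_1)v}-(v\cdot\nabla\mu_1)\nu_y$,
which vanishes for $v=e_1$. For $v=-\rho_je_j$, $j=2,3$, we obtain
\begin{equation}\label{e:wein}
\partial_v\xi=X_j:=\ell_{e_j}+\eta_j\nu_y,\qquad
\partial_v\nu_y=-\rho_jX_j+\rho_j\eta_j\nu_y,\qquad
\partial_v\rho_j=\rho_j^2\eta_j ,
\end{equation}
the last by (\ref{e:dupin}). The vectors $X_2,X_3$ are orthonormal. After
shrinking, the image of $\xi$ is therefore a spacelike surface $\Sigma$ with
three-dimensional Lorentzian normal spaces, and $\xi$ maps each integral curve
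of $e_1$ to a single point.

For $y$ on such a curve, $\nu_y$ is a null normal at that point. Thus two fixed
orthonormal tangent vectors, viewed as functions, vanish on the curve. Their
zero sets are spheres or planes that meet orthogonally, so the curve lies on a
circle or a line.

Let $\II$ be the second fundamental form of $\Sigma$, $B_\nu$ the shape operator
of a normal $\nu$, and $C=\nabla\II$, which is symmetric by the Codazzi
equation. By (\ref{e:wein}), $B_{\nu_y}X_j=\rho_jX_j$, so
\begin{equation}\label{e:rho}
\rho_j=\langle\II(X_j,X_j),\nu_y\rangle=\II(X_j,X_j)(y).
\end{equation}
Differentiate (\ref{e:rho}) in direction $-\rho_je_j$. The covariant derivative
of the unit eigenvector $X_j$ contributes nothing, and (\ref{e:wein}) leaves
\begin{equation}\label{e:C}
\langle C(X_j,X_j,X_j),\nu_y\rangle=0 .
\end{equation}

If $\mu_2=\mu_3$, then $\rho_j=\frac12(\tr\II)(y)$, and $T_{123}=0$ by
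(\ref{e:frame}). Suppose now that $\mu_2\neq\mu_3$. Let $J$ be rotation through
a right angle in the tangent plane, put $Q(X)=\II(X,JX)$, and let $\Pi$ be the
span of the values of $Q$. Then $B_\nu$ is scalar exactly when $\nu\perp\Pi$.
Shrink so that $\dim\Pi\in\{1,2\}$ is constant, and so that $\Pi$ is degenerate
either everywhere or nowhere.

{\em The case $\dim\Pi=1$.} All shape operators at a point commute, so $X_2$ and
$X_3$ are constant along the curve. By (\ref{e:rho}), $\rho_j$ is the
restriction of an element of $\cP$. Moreover
$0=\langle\dot X_2,X_3\rangle=(\nabla_{e_1}e_2)\cdot e_3$, so $T_{123}=0$.

{\em The case $\dim\Pi=2$.} We first show that, for every null normal $\nu$ and
tangent vector $X$,
\begin{equation}\label{e:imp}
\langle Q(X),\nu\rangle=0\quad\Longrightarrow\quad\langle C(X,X,X),\nu\rangle=0 .
\end{equation}
Denote these quadratic and cubic forms in $X=(t_1,t_2)$ by $Q_\nu$ and $C_\nu$.
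For $\nu=\nu_y$, the roots of $Q_\nu$ are $X_2$ and $X_3$. By (\ref{e:C}), the
forms $C_\nu$, $t_1Q_\nu$ and $t_2Q_\nu$ are then linearly dependent. The
$\nu_y$ fill an arc of the circle of null normal directions, so by analyticity
the dependence holds on the whole circle. This proves (\ref{e:imp}) whenever
$Q_\nu\neq0$.

If $Q_{\nu_0}=0$ for a non-zero null normal $\nu_0$, then $\Pi=\nu_0^\perp$ is
degenerate. In that case extend $\nu_0$ to a smooth null field in $\Pi$ and
choose a spacelike field $\nu_1$ in $\Pi$. The operator $B_{\nu_1}$ is not
scalar; let $Y_1,Y_2$ be an orthonormal eigenframe for it. The vector
$\II(Y_1,Y_2)\in\Pi$ is orthogonal to $\nu_1$. Hence it is a multiple of
$\nu_0$, and so orthogonal to the derivatives of $\nu_0$. As $B_{\nu_0}$ is
scalar, differentiating $\langle\II(Y_1,Y_2),\nu_0\rangle=0$ gives
$\langle C(\cdot,Y_1,Y_2),\nu_0\rangle=0$. Furthermore, there are null normals
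$\nu=\nu_0+\epsilon\nu_1+O(\epsilon^2)$, and for these the roots of $Q_\nu$ tend
to $Y_1$ and $Y_2$ as $\epsilon\to0$. Hence $C_{\nu_0}(Y_i)=0$ for $i=1,2$.
Altogether $C_{\nu_0}=0$, and (\ref{e:imp}) is proved.

For $X$ in a non-empty open set, $Q(X)$ is spacelike. Its orthogonal complement
in the normal space is then spanned by null vectors, so by (\ref{e:imp}) the
vector $C(X,X,X)$ is parallel to $Q(X)$. In a suitable basis of $\Pi$, the
components of $Q$ are the coprime forms $t_1^2-t_2^2$ and $t_1t_2$. It follows
that
\[
C(X,X,X)=a(X)\,Q(X)
\]
for a linear form $a$.

Now take any orthonormal tangent frame $Y,JY$, complexify, and put $Z=Y-iJY$ and
$N=\II(Z,Z)$. The real and imaginary parts of $N$ span $\Pi$. We have
$Q(Z+\epsilon\bar Z)=iN+O(\epsilon^2)$, so $C(Z,Z,Z)$ and $C(\bar Z,Z,Z)$ are
multiples of $N$. Covariant derivatives of $Z$ are multiples of $Z$, so the
complex line spanned by $N$ is parallel in the normal bundle. It is therefore
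preserved by the normal curvature $R^\perp$. By the Ricci equation,
\[
R^\perp(Z,\bar Z)N=\II(Z,B_N\bar Z)-\II(B_NZ,\bar Z)
=\tfrac12\{\langle\bar N,N\rangle N-\langle N,N\rangle\bar N\},
\]
whence $\langle N,N\rangle=0$.

Thus $\re N$ and $\im N$ are independent and orthogonal, and have the same
square norm. In a Lorentzian space this norm must be positive, say $c^2$. Let
$f_0\in\cP$ be a unit timelike normal orthogonal to $\Pi$. Since $\nu_y$ is
null,
\[
(\rho_2-\rho_3)^2=|\langle N,\nu_y\rangle|^2=c^2\langle f_0,\nu_y\rangle^2
=c^2f_0(y)^2 .
\]
The difference $\rho_2-\rho_3$ has constant sign, and
$\rho_2+\rho_3=(\tr\II)(y)$. So $\rho_2$ and $\rho_3$ are again restrictions of
elements of $\cP$.

{\em Constant $\mu_1$.} Here $\eta=0$, and $\Sigma$ lies in a translate of the
space of affine functions. Hence $\II$ takes its values in that space. The
constant function $1$ is null and orthogonal to all affine functions, so it is a
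null normal orthogonal to $\Pi$. This excludes the case $\dim\Pi=2$, where we
found that the complement of $\Pi$ is timelike. In the other cases the $\rho_j$
are restrictions of affine functions and $T_{123}=0$.
\end{proof}

\begin{proof}{Theorem~\ref{T:list}}
By Theorem~\ref{T:gap}, $\lambda$ is bias-free exactly when $m(u)=\infty$. The
functions (\ref{e:v1}) and (\ref{e:v2}) have infinite index by
Lemmas~\ref{L:G} and~\ref{L:plane}. In the notation of Lemma~\ref{L:cone}, the
function (\ref{e:v3}) is $p\,w(\zeta)$ for the quadratic polynomial
$w=\beta\re\zeta^2+\gamma(1+|\zeta|^2)/2$, so it too has infinite index. Adding
$f\in\cP$ does not change the index.

Conversely, let $m(u)=\infty$. It suffices to identify $u$ on one ball. Indeed,
$u$ is analytic, and the singular sets of (\ref{e:v1})--(\ref{e:v3}) have
codimension at least two and do not disconnect $W$. The identity therefore
extends to all of $W$ outside the singular set, and $W$ must avoid that set
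because $u$ is smooth. The case $d=1$ was settled in the proof of
Theorem~\ref{T:values}. For $d=2$, translate and rotate in (\ref{e:plane}).

Let $d=3$. If all eigenvalues coincide, they are constant by (\ref{e:dupin}),
and $u\in\cP$. Otherwise at least one is simple.

{\em Step 1: some simple eigenvalue is constant.} Suppose that $\mu_1$ is simple
and not constant. Shrink so that $\eta\neq0$. By Lemma~\ref{L:focal}, the
integral curves of $e_1$ are circular arcs. In terms of the angle $\theta$ on
such an arc, Lemma~\ref{L:ode} gives $\psi=c\cos((\theta-\theta_0)/2)$ with
$c\neq0$. Hence
\[
\rho_2\rho_3=\pm\tfrac12c^2\{1+\cos(\theta-\theta_0)\}.
\]
By Lemma~\ref{L:focal}, both factors are trigonometric polynomials in $\theta$.
Degrees add under multiplication, so exactly one factor is constant on the arc.
Therefore $\mu_2\neq\mu_3$ and, by analyticity, exactly one of $e_1\mu_2$ and
$e_1\mu_3$ vanishes identically.

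If no simple eigenvalue were constant, then all three would be simple, and along
each $e_i$ exactly one of them would vary. Each must vary in some direction.
After relabelling and shrinking, we would have
\[
T_{112}T_{223}T_{331}\neq0,\qquad T_{113}=T_{221}=T_{332}=0 .
\]
Then $\nabla\mu_1$ is a non-zero multiple of $e_2$, so
$[e_1,e_3]\cdot e_2=0$. By (\ref{e:frame}) this says
\[
T_{123}\Big(\frac1{\mu_3-\mu_2}-\frac1{\mu_1-\mu_2}\Big)=0,
\]
so $T_{123}=0$. Now differentiate $T(e_1,e_1,e_3)=0$ along $e_2$ and
$T(e_1,e_2,e_3)=0$ along $e_1$. Using (\ref{e:frame}), we obtain
\[
F_{1123}=-\frac{T_{112}T_{223}}{\mu_3-\mu_2}
\qquad\mbox{and}\qquad
F_{1123}=-\frac{T_{112}T_{223}}{\mu_1-\mu_2},
\]
which contradicts $\mu_1\neq\mu_3$.

{\em Step 2: reduction to the plane.} Let $\mu_1$ be simple and constant.
Subtracting an element of $\cP$, we may assume that $\mu_1=0$. By
Lemmas~\ref{L:ode} and~\ref{L:focal}, the functions $\psi$, $\rho_2$ and
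$\rho_3$ are affine on each integral line of $e_1$, and $T_{123}=0$. Since
$\rho_2\rho_3=\pm\psi^2$, both $\rho_j=-1/\mu_j$ are multiples of $\psi$ on the
line. With $\omega=\dot\psi/\psi$, equation (\ref{e:frame}) becomes
\[
\nabla_{e_1}e_1=0,\qquad \nabla_{e_j}e_1=\omega e_j,\quad j=2,3 .
\]

If $\omega\equiv0$, then $e_1$ is constant; take it as the direction of the
$x_3$-axis. As $He_1=0$, we have $u=w(x_1,x_2)+cx_3$ with $m(w)=\infty$. By the
planar case, $u$ is a quadratic polynomial or, up to an element of $\cP$, of the
form (\ref{e:v2}).

Otherwise shrink so that $\omega\neq0$. The planes orthogonal to $e_1$ are then
tangent to totally umbilical surfaces of non-zero curvature, that is, to pieces
of spheres. The integral lines of $e_1$ that meet one such sphere pass through
its centre, which we take as the origin. Then $H(x)x=0$ locally, so
$x\cdot\nabla u-u$ is constant. Up to a constant, $u$ is therefore homogeneous
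of degree one. After shrinking, $u=p\,w(\zeta)$, and $m(w)=\infty$ by
Lemma~\ref{L:cone}.

{\em Step 3: the homogeneous case.} Let $E$ be the span of
$\|x\|,x_1,x_2,x_3$. The functions $p$, $p\re\zeta$, $p\im\zeta$ and
$p|\zeta|^2=\|x\|+x_3$ lie in $E$. By Lemma~\ref{L:plane}, up to an element of
$E$, the function $u$ is the real part of a complex multiple of
\[
p\zeta^2=\frac{(x_1+ix_2)^2}{\|x\|-x_3}
\qquad\mbox{or}\qquad
p\,\frac{\bar\zeta-\bar\zeta_0}{\zeta-\zeta_0}
=\frac{\{p(\bar\zeta-\bar\zeta_0)\}^2}{(1+|\zeta_0|^2)(\|x\|-e\cdot x)},
\]
where $e$ is the unit vector with $\zeta(e)=\zeta_0$. In the second expression,
$p(\bar\zeta-\bar\zeta_0)$ is a complex linear combination of elements of $E$
that vanishes at $e$. It is thus a multiple of $\|x\|-e\cdot x$ plus a linear
form in the coordinates orthogonal to $e$.

After a rotation, in either case $u$ equals $q(x_1,x_2)/(\|x\|-x_3)$ up to an
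element of $E$, where $q$ is a real quadratic form. Diagonalise $q$ by a
rotation about the $x_3$-axis and use
$(x_1^2+x_2^2)/(\|x\|-x_3)=\|x\|+x_3$. This gives (\ref{e:v3}) up to a linear
function.
\end{proof}

\begin{proof}{Proposition~\ref{P:global}}
By Lemma~\ref{L:exp}, $u$ is a positive biharmonic function on $\R^d$, and the
classical Liouville argument applies. The mean of $u$ over the sphere of radius
$R$ around $x$ is $u(x)+R^2\Delta u(x)/(2d)$. Hence the integral of $|u|$ over
the corresponding ball is $O(R^{d+2})$. By the interior estimates for biharmonic
functions, the third derivatives at $x$ are bounded by a constant times
$R^{-d-3}$ times this integral. Letting $R\to\infty$ shows that they vanish.
\end{proof}

\begin{proof}{Proposition~\ref{P:high}}
In 1, put $s_0=(x_1^2+x_2^2+x_3^2)^{1/2}$ and let $\Delta_s$ be the Laplacian in
$(s_0,x_4,\dots,x_d)$. Then
$\Delta^{k+1}(u^k)=s_0^{-1}\Delta_s^{k+1}(s_0u^k)$, which vanishes because
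$s_0u^k$ has degree at most $2k+1$.

In 2, let $s_1>\dots>s_N$ be the eigenvalues. The polynomial
$V=\prod_{i<j}(s_i-s_j)$ is harmonic in $s$, and every smooth function $f$ of
the eigenvalues satisfies $\Delta f=V^{-1}\Delta_s(Vf)$ \cite{HC}. Hence
$\Delta^{k+1}(u^k)=V^{-1}\Delta_s^{k+1}(Vu^k)$. This vanishes because $Vu^k$ is
a harmonic function times a polynomial of degree at most $k$.

The last claim follows from Lemma~\ref{L:G} and Theorem~\ref{T:gap}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Abra} I.S. Abramson. On bandwidth variation in kernel estimates -- a
square root law. {\em Ann. Statist.} 10:1217--1223, 1982.

\bibitem{Cecil} T.E. Cecil. {\em Lie Sphere Geometry}. Springer, second edition,
2008.

\bibitem{Frie} F.G. Friedlander. Simple progressive solutions of the wave
equation. {\em Proc. Cambridge Philos. Soc.} 43:360--373, 1947.

\bibitem{GS} E. Gin\'e and H. Sang. On the estimation of smooth densities by
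strict probability densities at optimal rates in sup-norm. arXiv:1006.0971,
2010.

\bibitem{Grah} C.R. Graham. Conformal powers of the Laplacian via stereographic
projection. {\em SIGMA} 3:121, 2007.

\bibitem{Hall} P. Hall. On the bias of variable bandwidth curve estimators.
{\em Biometrika} 77:529--535, 1990.

\bibitem{HC} Harish-Chandra. Differential operators on a semisimple Lie algebra.
{\em Amer. J. Math.} 79:87--120, 1957.

\bibitem{JMH} M.C. Jones, I.J. McKay and T.-C. Hu. Variable location and scale
kernel density estimation. {\em Ann. Inst. Statist. Math.} 46:521--535, 1994.

\bibitem{KO} M. Kontsevich and A. Odesskii. When the Fourier transform is one
loop exact? arXiv:2306.02178, 2023.

\bibitem{Lies19} M.N.M. van Lieshout. Infill asymptotics and bandwidth selection
for kernel estimators of spatial intensity functions. arXiv:1904.05095, 2019.

\bibitem{Lies21} M.N.M. van Lieshout. Infill asymptotics for adaptive kernel
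estimators of spatial intensity. {\em Aust. N. Z. J. Stat.} 63:159--181, 2021.

\bibitem{McKay} I.J. McKay. A note on bias reduction in variable-kernel density
estimates. {\em Canad. J. Statist.} 21:367--375, 1993.

\bibitem{Pink} U. Pinkall. Dupin'sche Hyperfl\"achen in $E^4$. {\em Manuscripta
Math.} 51:89--119, 1985.

\bibitem{SS} S.R. Sain and D.W. Scott. Zero-bias locally adaptive density
estimators. {\em Scand. J. Statist.} 29:441--460, 2002.

\bibitem{Zhao} W. Zhao. Hessian nilpotent polynomials and the Jacobian
conjecture. {\em Trans. Amer. Math. Soc.} 359:249--274, 2007.

\end{thebibliography}

\end{document}
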